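# Does Weight Sharing Improve Generalization? Sharp Rates for Convolutional Networks Below the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the sharpness of the training loss constrains a convolutional network through the geometry of its input patches. For two-layer ReLU networks on the sphere $\mathbb S^{d-1}$ with $J$ patches of size $m$, Liang, Singh, Parhi, Cloninger and Wang proved a generalization gap of order $n^{-1/6+O(m/d)}$, with a prefactor that depends on $d$ and grows with $J$. We determine the worst-case gap up to logarithmic factors. For $3\le m<d$ and sharpness at most $\Gamma=2/\eta$, it is

$$
n^{-1/2}+\min\left\{1,\ \Big(\frac{\Gamma^{2m}}{N^{m+3}}\Big)^{\frac1{5m+3}},\ \Big(\frac{(\Gamma J)^{2m}}{N^{m+3}}\Big)^{\frac1{3m+3}}\right\}^{\frac{d-m}{d-1}},\qquad N=nJ.
$$

The bounds hold for arbitrary receptive fields, with constants that depend on the patch size and overlap but not on $d$. For $m>3$ and large $d$, the gap is not monotone in the number of patches: it rises to $n^{-(m+3)/(4m)}$ and then falls to $n^{-1/2}$. Without weight sharing, the same formula holds with $N=n$, and the fall never occurs.

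## 1 Introduction

Gradient descent with step size $\eta$ tends to keep the top Hessian eigenvalue of the training loss near or below $2/\eta$ (Cohen et al., 2021). One can therefore study its implicit regularization by asking how well every network *below the edge of stability* (BEoS) generalizes. For fully connected networks on a sphere the answer is negative, since such networks can memorize arbitrary labels (Liang et al., 2026a).

Liang et al. (2026b) showed that small receptive fields remove this obstruction. Their main generalization result, Theorem 4.2 of that paper, concerns uniform inputs on $\mathbb S^{d-1}$. It states that if $d>3$ and $m<d(d-3)/(d+3)$, then BEoS networks bounded by $M$ have generalization gap at most

$$
C_d\,\mathrm{poly}(1/\eta,J,M)\;n^{-\frac{(d-m)(d+3)}{6d^2-2md+6d-6m}} \tag{1}
$$

up to logarithms. No lower bound accompanies (1). Its prefactor also prevents conclusions when $d$ and $J$ grow together, as they do when a fixed convolution is applied to larger images. In that regime, their experiments show a decreasing gap. We ask *what the true worst-case gap is, as a joint function of the sample size, dimension, number of patches and step size.*

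**Contributions.**

1. We prove an upper bound for every $m<d$ and every system of receptive fields (Theorem 4.2). For fixed $d$, its exponent is $\min\{\frac12,\frac{(d-m)(m+3)}{3(d-1)(m+1)}\}$, which is strictly larger than that of (1). At bounded overlap, its constants are independent of $d$.
2. We prove a matching lower bound using finite networks that satisfy the Hessian constraint itself (Theorem 4.3). The match is uniform in $n,d,J$, and also in $\eta$ when $m\ge3$.
3. We identify three regimes in $J$ (Corollary 5.1). In the last, polynomially many patches give the parametric rate $n^{-1/2}$.
4. We find the sharp rate without weight sharing (Theorem 4.4). The earlier analysis gave the two architectures the same exponent. They differ by a power of $n$ when $J$ grows polynomially.

**Technical novelty.** Pooling weakens the stability constraint on rarely active filters, while sharing gives each filter $nJ$ patches to fit. A sharp result must capture both effects. We capture the first by testing the Hessian only on the samples that activate a given set of filters. The second requires handling dependent patches and cancellations between overlapping fields. We show that a bounded network splits into local terms whose amplitudes have a polylogarithmic sum, and that this splitting preserves the stability constraint.

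**Scope of analysis.** We keep the model and the output bound of Liang et al. (2026b). Our results concern the whole BEoS set, and we do not claim that gradient descent reaches its worst members. The powers of the logarithms depend on the patch size and overlap.

## 2 Related Work

**Stability and generalization.** The passage from sharpness to a weighted path norm is due to Mulayoff et al. (2021) and Nacson et al. (2023). Qiao et al. (2024) and Liang et al. (2025, 2026a) derived statistical consequences, and Liang et al. (2026b), the closest work, introduced patches. Lower bounds from disjoint caps appear in Liang et al. (2025, 2026a), with one neuron per cap. Our construction starts from that idea and places a whole subnetwork in each cap. Vardhan et al. (2026) study the Hessian trace under a multi-index label model.

**Variation spaces.** The exponent $m/(m+3)$ below reflects the entropy of shallow ReLU classes (Siegel and Xu, 2021; Parhi and Nowak, 2023). Weighted versions of these classes were studied by DeVore et al. (2023). The cost estimate in our lower bound is a version, with restricted directions, of the embedding of $H^{(m+3)/2}$ into the variation space (Mao et al., 2024; see also Bach, 2017).

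**Statistical benefits of convolution.** Gains from pooling are known for kernels (Bietti, 2021; Misiakiewicz and Mei, 2021). Wang and Wu (2023) and Lahoti et al. (2024) separate shared from unshared architectures on structured tasks. Our upper bounds assume only bounded labels and allow all filters to be learned.

**Borrowed tools.** We use the spherical Brascamp–Lieb inequality (Carlen et al., 2004; Barthe et al., 2006) and the classical anchored decomposition of a multivariate function (see Kuo et al., 2010). Our partition of shells follows the idea of cap coverings (Bárány and Larman, 1988).

## 3 Preliminaries and Notations

**Architecture.** Let $1\le m<d$. The receptive fields are distinct $m$-element sets $S_1,\dots,S_J\subset[d]$, with coordinate projections $\pi_j:\mathbb R^d\to\mathbb R^m$. Their *overlap* $\Delta$ is the largest number of fields containing one coordinate, so $J\le\Delta d/m$. With $\phi(t)=\max\{t,0\}$, the network is

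$$
f_\theta(x)=\beta+\frac1J\sum_{j=1}^Jh(\pi_jx),\qquad h(z)=\sum_{k=1}^Kv_k\,\phi(w_k^\top z-b_k). \tag{2}
$$

We write $|\cdot|$ for the Euclidean norm. When $w_k\neq0$, set $a_k=v_k|w_k|$, $u_k=w_k/|w_k|$ and $\tau_k=b_k/|w_k|$.

**Data and loss.** The pairs $(x_i,y_i)$, $i\in[n]$, are i.i.d., with $x_i$ uniform on $\mathbb S^{d-1}$ and $|y_i|\le D$. The patches $z_{ij}=\pi_jx_i$ have a common law $P$ and empirical measure $\widehat P$. The population and empirical mean squared errors are $\mathcal R$ and $\widehat{\mathcal R}$. The training loss is $\mathcal L(\theta)=\widehat{\mathcal R}(f_\theta)/2$.

**The BEoS class.** Fix $0<\eta<2$ and $M\ge\max\{D,1\}$, and put $\Gamma=2/\eta$. Let $\Theta$ consist of all parameters, of any finite width, with $w_k^\top z_{ij}\ne b_k$ for all $i,j,k$ and

$$
\lambda_{\max}(\nabla^2\mathcal L(\theta))\le\Gamma,\qquad \sup_{|x|\le1}|f_\theta(x)|\le M.
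$$

The supremum is over the unit ball, as in the function classes of Liang et al. (2026a,b). We study

$$
\mathrm{Gap}^\star=\sup_{\theta\in\Theta}\big|\mathcal R(f_\theta)-\widehat{\mathcal R}(f_\theta)\big|.
$$

**Constants.** Constants $C,c>0$ depend only on $m$ and $\Delta$. In lower bounds they may also depend on a fixed $\eta_0<2$. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$ for $X\le\Lambda^CY$, where $\Lambda=\log(8nJ/\delta)$, with $\delta=1$ if no confidence level is specified. Since $\Delta\le\binom dm$, all these constants can be bounded in terms of $d$, as in (1).

## 4 Main Results

Define

$$
\alpha=\frac{d-m}{d-1},\qquad \gamma=\frac m{m+3},\qquad V(p)=\Gamma\min\Big\{\frac1{p^2},\frac Jp\Big\}.
$$

An informal example explains these quantities. Take a cap of mass $p$ in patch space. If each filter sees $N$ training patches, about $Np$ lie in the cap. Once the cap is rescaled to unit size, fitting their labels costs path norm about $(Np)^{1/(2\gamma)}$. Each unit of this norm adds about $p^2+p/J$ to the sharpness. The first term comes from the mean of the tangent features, and the second from their covariance, which pooling divides by $J$. The available budget is therefore about $V(p)$.

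Accordingly, let $p_\star(N)$ be the largest $p\le1$ with $Np\le V(p)^{2\gamma}$:

$$
p_\star(N)=\min\left\{1,\ \Big(\frac{\Gamma^{2m}}{N^{m+3}}\Big)^{\frac1{5m+3}},\ \Big(\frac{(\Gamma J)^{2m}}{N^{m+3}}\Big)^{\frac1{3m+3}}\right\}\ \ge\ \frac1N .
$$

The caps of mass $p$ together cover mass about $p^\alpha$. This suggests the rate

$$
\rho(N)=n^{-1/2}+p_\star(N)^\alpha,
$$

which the following theorems establish.

### 4.1 From the BEoS condition to a localized path norm

Let $g(u,\tau)=\widehat P(u^\top z>\tau)\cdot\widehat P[\phi(u^\top z-\tau)]$. Up to a factor $\sqrt2$, this is the weight used by Liang et al. (2026b).

**Theorem 4.1.** *Let $\theta\in\Theta$, and let $\mathcal K$ be a set of filters with nonzero weights. Let $I$ be the set of samples having a patch that activates a filter in $\mathcal K$. Then*

$$
\sum_{k\in\mathcal K}|a_k|\,g(u_k,\tau_k)\le\frac{|I|}{n}\Big(\frac1\eta+2M\Big).
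$$

The proof is in Appendix B. The factor $|I|/n$ produces the branch $J/p$ of the budget.

### 4.2 When stability forces generalization

**Theorem 4.2.** *Let $3\le m<d$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\mathrm{Gap}^\star\lesssim M^2\rho(nJ).
$$

*For $m\in\{1,2\}$ and $d>m$, the same holds with $(\eta n)^{-1/2}$ added to $\rho(nJ)$.*

The proof is in Appendix C. For fixed $d,J,\eta,M$, the bound becomes

$$
n^{-\min\left\{\frac12,\ \frac{(d-m)(m+3)}{3(d-1)(m+1)}\right\}}. \tag{3}
$$

This always improves on (1). Indeed, the exponent in (1) is below $1/2$, and the second exponent in (3) exceeds it by a factor of at least $\frac{2(2d^2+d+3)}{3(d-1)(d+3)}>1$. For example, at $m=10$ and $d=400$ the exponent rises from $0.165$ to $0.385$.

### 4.3 When stability permits overfitting

**Theorem 4.3.** *Let $1\le m<d$ and $\eta\le\eta_0<2$. Suppose that the labels are uniform on $\{-1,1\}$ and independent of the inputs. For every system of receptive fields and every $n$,*

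$$
\mathbb E\,\mathrm{Gap}^\star\gtrsim\rho(nJ).
$$

The proof is in Appendix D. Since $\mathrm{Gap}^\star\le4M^2$, Theorem 4.2 with $\delta=1/(2n)$ also bounds the expectation. The two theorems thus match for $m\ge3$, and for all $m$ when $\eta$ is fixed. Letting $\eta\to0$ gives $p_\star=1$, so the output bound alone yields no polynomial decay.

### 4.4 When weights are not shared

Following Liang et al. (2026b), consider also

$$
f_\theta(x)=\beta+\sum_{j=1}^Jh_j(\pi_jx),\qquad h_j(z)=\sum_kv_{kj}\,\phi(w_{kj}^\top z-b_{kj}), \tag{4}
$$

with $\Theta$ and $\mathrm{Gap}^\star$ defined in the same way.

**Theorem 4.4.** *For $3\le m<d$, Theorems 4.2 and 4.3 hold for model (4) with $\rho(n)$ in place of $\rho(nJ)$.*

The proof is in Appendix E.

## 5 Rates for Standard Convolutional Designs

Disjoint patches have $\Delta=1$. A $k\times k$ convolution has $\Delta\le k^2$ at every stride and image size. Our constants therefore stay fixed as the image grows.

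**Corollary 5.1.** *Fix $m\ge3$, $\Delta$, $\eta$ and $M$, and let $D=1$ and $d\ge\log n$. Up to logarithmic factors, the largest value of $\mathbb E\,\mathrm{Gap}^\star$ over label distributions for model (2) is as follows.*

| Number of patches | Worst-case gap |
|---|---|
| $J\le n^{\frac{m+3}{4m}}$ | $n^{-\frac{m+3}{3m+3}}\,J^{\frac{m-3}{3m+3}}$ |
| $n^{\frac{m+3}{4m}}\le J\le n^{\frac{3m-3}{2m+6}}$ | $(nJ)^{-\frac{m+3}{5m+3}}$ |
| $J\ge n^{\frac{3m-3}{2m+6}}$ | $n^{-1/2}$ |

*In particular, it is $\lesssim n^{-\frac14-\frac3{4m}}$ for all $J$. For model (4), it is*

$$
\min\Big\{n^{-\frac{m+3}{3m+3}}J^{\frac{2m}{3m+3}},\ n^{-\frac{m+3}{5m+3}}\Big\}.
$$

*Proof.* Since $\log(nJ)\le Cd$, we have $1\le p_\star^{\alpha-1}\le(nJ)^{(m-1)/(d-1)}\le C$. Hence $\rho\asymp n^{-1/2}+p_\star$. Comparing the powers in this expression gives the result. ∎

For $m>3$, adding patches first hurts, because the loss of curvature outweighs the additional data. Once $p_\star$ exceeds $1/J$, the mean tangent feature determines the curvature. Pooling does not shrink that mean, so further patches help. Without sharing, they bring no additional data to a filter, and the gap settles at $n^{-(m+3)/(5m+3)}$.

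## 6 Discussion

Sparse connectivity and weight sharing have different roles below the edge of stability. Sparsity gives a vanishing gap, even if each field omits just one coordinate. Sharing makes the gap eventually decrease as the number of patches grows. This decrease agrees qualitatively with the experiments of Liang et al. (2026b), although our logarithmic factors rule out a numerical comparison.

It remains open to determine those factors, to let $m$ grow with $d$, and to decide whether gradient descent itself exhibits the initial increase in $J$.

## A Probability and Geometry of Spherical Patches

### A.1 Concentration for dependent patches

We use the following inequality (Barthe et al., 2006; restated in Barthe et al., 2011, §3.1). Let $E_j\subset\mathbb R^d$ be subspaces and $c_j>0$, with $\sum_jc_j\mathrm{Proj}_{E_j}\preceq\mathrm{Id}$. If $f_j\ge0$ depends only on $\mathrm{Proj}_{E_j}x$, then for $x$ uniform on the sphere,

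$$
\mathbb E\prod_jf_j^{c_j/2}\le\prod_j(\mathbb Ef_j)^{c_j/2}. \tag{5}
$$

**Lemma A.1.** *Fix nonempty $I\subset[n]$ and $\mathcal J\subset[J]$, and signs $\epsilon_i$. Put $N'=|I||\mathcal J|$. If $|\psi|\le b$ and $P\psi^2\le v$, then with probability at least $1-2e^{-t}$,*

$$
\Big|\frac1{N'}\sum_{i\in I,\,j\in\mathcal J}\epsilon_i\big(\psi(z_{ij})-P\psi\big)\Big|\le C\Big(\sqrt{\frac{vt}{N'}}+\frac{bt}{N'}\Big).
$$

*In particular, with this probability the fraction of these patches in a fixed set $A$ lies between $\frac12P(A)-Ct/N'$ and $2P(A)+Ct/N'$.*

*Proof.* Put $\bar\psi=\psi-P\psi$. Apply (5) with $c_j=1/\Delta$ and $f_j=\exp(2\Delta\lambda\epsilon_i\bar\psi\circ\pi_j)$. Since $e^r\le1+r+r^2$ for $|r|\le1$, we obtain

$$
\mathbb E\exp\Big(\lambda\epsilon_i\sum_{j\in\mathcal J}\bar\psi(z_{ij})\Big)\le\exp(2\Delta|\mathcal J|\lambda^2v)\qquad\text{for }|\lambda|\le\frac1{4\Delta b}.
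$$

Multiply over the independent samples and apply Chernoff's bound. ∎

We say that a statement holds *typically* if its failure probability can be made at most $e^{-C_0\Lambda}$, for any prescribed constant $C_0$, by enlarging the constants in the statement. By a union bound, Lemma A.1 with $t=C\Lambda$ typically holds simultaneously for any fixed collection of $e^{O(\Lambda)}$ applications.

### A.2 Shells and caps

For integers $s\ge0$, define

$$
p_s=e^{-s},\quad \varepsilon_s=p_s^{2/(d-1)},\quad t_s=\sqrt{1-\varepsilon_s},\quad \ell_s=t_{s+1}-t_s,\quad \sigma_s=\sqrt{\varepsilon_s-\varepsilon_{s+1}}.
$$

Note that $\varepsilon_s^{(m-1)/2}=p_s^{1-\alpha}$ and $\alpha\ge1/m$. For a unit vector $\omega$, let $z_\perp$ be the component of $z$ orthogonal to $\omega$. Set

$$
A_s=\{t_s\le|z|<t_{s+1}\},\qquad B_s(\omega)=\{t_s<\omega^\top z\le t_{s+1},\ |z_\perp|\le\sigma_{s+1}\}.
$$

Every $z\in B_s(\omega)$ satisfies $t_s<|z|\le t_{s+2}$.

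**Lemma A.2.** *The following hold uniformly in $d>m$ and $s\ge0$.*

1. *The sequences $\ell_s,\sigma_s$ decrease, $\varepsilon_{s+1}\asymp\varepsilon_s$, and $\sigma_s^2\asymp\varepsilon_s/d$. Moreover,*
$$
c\le\sqrt d\,t_{s+1}\le2\sqrt{s+1},\qquad c\,\varepsilon_s/\sqrt{s+1}\le\sqrt d\,\ell_s\le C\varepsilon_s.
$$
2. *On $\{t_s\le|z|\le t_{s+2}\}$, the density of $P$ is $\asymp d^{m/2}p_s\varepsilon_s^{-(m+1)/2}$.*
3. *$P(|z|\ge t_s)\le C(s+1)^{m/2}p_s^\alpha$ and $P(B_s(\omega))\ge c\,p_s/\sqrt{s+1}$.*
4. *If $|u|,|z|\le1$ and $u^\top z>t_s$, then $\big|u-z/|z|\big|\le\sqrt{2\varepsilon_s}$.*

*Proof.* Part 1 follows from the identities

$$
\sigma_s^2=\varepsilon_s(1-e^{-2/(d-1)}),\qquad t_{s+1}^2=1-e^{-2(s+1)/(d-1)},\qquad \ell_s=\frac{\sigma_s^2}{t_s+t_{s+1}}.
$$

The density of $P$ is $c_{d,m}(1-|z|^2)^{(d-m-2)/2}$, with $c_{d,m}\asymp d^{m/2}$. On the set in part 2 it varies by a factor at most $e^2$. Evaluating it at $|z|=t_s$ proves part 2.

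For part 3, $A_s$ has volume at most $Ct_{s+1}^{m-1}\ell_s$, so $P(A_s)\le C(s+1)^{m/2}p_s^\alpha$. Sum over shells, using $\alpha\ge1/m$. The second bound follows because $B_s(\omega)$ has volume $\asymp\ell_s\sigma_{s+1}^{m-1}$.

In part 4, the squared distance is at most $2(1-t_s)\le2\varepsilon_s$. ∎

By part 3, all training patches typically satisfy $|z_{ij}|<t_L$, where $L=\lceil C\Lambda\rceil$. We use only indices $s=O(\Lambda)$, so powers of $s+1$ are absorbed by $\lesssim$.

## B Proof of Theorem 4.1

Write $\nabla^2\mathcal L=\mathbf G+\mathbf B$, where

$$
\mathbf G=\frac1n\sum_i\nabla_\theta f(x_i)\nabla_\theta f(x_i)^\top,\qquad \mathbf B=\frac1n\sum_i(f(x_i)-y_i)\nabla^2_\theta f(x_i).
$$

The matrix $\nabla_\theta^2f(x_i)$ is block diagonal over filters. In block $k$, the only nonzero entries couple $v_k$ to $(w_k,b_k)$, through the vector $J^{-1}\sum_j\mathbf 1\{w_k^\top z_{ij}>b_k\}(z_{ij},-1)$. Hence

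$$
\|\mathbf B\|\le\sqrt2\,\max_i|f(x_i)-y_i|\cdot\max_k\widehat P(w_k^\top z>b_k). \tag{6}
$$

It follows that $\lambda_{\max}(\mathbf G)\le2/\eta+4M$.

The claim is trivial if $I$ is empty. Otherwise, testing the Gram matrix of the gradients on the indicator of $I$ gives

$$
\lambda_{\max}(\mathbf G)\ge\frac1{n|I|}\Big|\sum_{i\in I}\nabla_\theta f(x_i)\Big|^2.
$$

For $k\in\mathcal K$, the derivatives in $b_k$ and $v_k$ vanish on samples outside $I$. Keeping only these coordinates,

$$
\begin{aligned}
\lambda_{\max}(\mathbf G)&\ge\frac n{|I|}\sum_{k\in\mathcal K}\Big(v_k^2\,\widehat P(u_k^\top z>\tau_k)^2+|w_k|^2\,\widehat P[\phi(u_k^\top z-\tau_k)]^2\Big)\\
&\ge\frac{2n}{|I|}\sum_{k\in\mathcal K}|a_k|\,g(u_k,\tau_k).
\end{aligned}
$$

Combining the two bounds proves the theorem. ∎

## C Proof of Theorem 4.2

Throughout this appendix, $N=nJ$, $p_\star=p_\star(N)$ and $\rho=\rho(N)$.

### C.1 A deterministic budget

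A *patch network* is a finite sum $H(z)=c_0+\sum_ka_k\phi(u_k^\top z-\tau_k)$ with $|u_k|\le1$, considered together with its representation. A neuron has *level* $0$ if $\tau_k<t_1$, and level $r\ge1$ if $t_r\le\tau_k<t_{r+1}$. Neurons with $\tau_k\ge1$ vanish on the unit ball and are ignored. Define

$$
\|H\|_{(s)}=\frac1{\sqrt d}\sum_{r=0}^s\varepsilon_r^{(m+1)/2}\sum_{k\text{ of level }r}|a_k|,\qquad \|H\|_*=\sup_{|z|\le t_L}|H(z)|.
$$

The first quantity is subadditive. It is unchanged when $H(z)$ is replaced by $H(Ez)$ with $\|E\|\le1$, since this only replaces $u_k$ by $E^\top u_k$. We regard $h$ in (2) as a patch network, absorbing filters with $w_k=0$ into $c_0$.

**Lemma C.1.** *There is a constant $C_1$ such that, typically, every $\theta\in\Theta$ satisfies*

$$
\|h\|_{(s)}\lesssim MV(p_s)\qquad\text{whenever }Np_s\ge\Lambda^{C_1}. \tag{7}
$$

*Proof.* Fix $r$ with $Np_r\ge\Lambda^{C_1}$. Take a net of $\mathbb S^{m-1}$ with mesh $\ell_{r+2}/t_{r+5}\gtrsim\varepsilon_r\ge N^{-2}$. It has $e^{O(\Lambda)}$ points. For $C_1$ large, Lemmas A.1 and A.2 typically give $\widehat P(B_{r+3}(\omega))\gtrsim p_r$ at every net point, and $\widehat P(|z|\ge t_r)\lesssim p_r^\alpha$.

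If $\omega$ is the net point nearest to a unit vector $u$, then $u^\top z>t_{r+2}$ on $B_{r+3}(\omega)$. Every filter of level $r$ therefore has

$$
g(u_k,\tau_k)\gtrsim\ell_{r+1}p_r^2\gtrsim\varepsilon_rp_r^2/\sqrt d.
$$

A sample activating such a filter contains a patch of norm at least $t_r$. Thus $|I|/n\lesssim\min\{1,Jp_r^\alpha\}$, and Theorem 4.1 gives

$$
\frac{\varepsilon_r}{\sqrt d}\sum_{k\text{ of level }r}|a_k|\lesssim M\Gamma p_r^{-2}\min\{1,Jp_r^\alpha\}.
$$

After multiplication by $\varepsilon_r^{(m-1)/2}=p_r^{1-\alpha}$, the right side is at most $MV(p_r)$. Sum over $r\le s$, using $V(p_r)\le V(p_s)$. ∎

### C.2 Splitting a bounded network into small local terms

A bound on $f$ need not bound $h$. For example, a cyclic convolution with $h(z_1,z_2)=q(z_1)-q(z_2)$ vanishes identically. The next lemma removes such cancellations.

**Lemma C.2.** *Suppose $f=\beta+\sum_jh_j\circ\pi_j$, with continuous $h_j$, and $|f|\le M$ on the unit ball. Then $f=f(0)+\sum_jF_j\circ\pi_j$, where:*

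1. *$F_j(z)$ is a sum of at most $3^m\Delta$ terms $\pm h_{j'}(Ez)$. Here $S_{j'}$ meets $S_j$, and $E$ is a $0$–$1$ matrix of norm at most one. The signs, indices and matrices depend only on the receptive fields.*
2. *For $0<r\le1$, we have $\sum_j\sup_{|z|\le r}|F_j(z)|\le CM(1+Jr^2)$. In particular, $\sum_j\|F_j\|_*\lesssim M$.*

*Proof.* Let $D_W$ set the coordinates outside $W\subset[d]$ to zero. Define

$$
f_Y(x)=\sum_{W\subset Y}(-1)^{|Y\setminus W|}f(D_Wx).
$$

Möbius inversion gives $f=\sum_{Y\subset[d]}f_Y$, and $f_\emptyset=f(0)$. The alternating sum annihilates any function that ignores a coordinate of $Y$. So for $Y\ne\emptyset$, only the at most $\Delta$ terms $h_{j'}\circ\pi_{j'}$ with $S_{j'}\supset Y$ contribute.

Assign each nonempty $Y$ contained in a field to the first such field. Let $F_j(z)$ be the sum of $f_Y(\pi_j^\top z)$ over the sets assigned to $j$. There are $3^m$ pairs $W\subset Y\subset S_j$, so part 1 holds with $E=\pi_{j'}D_W\pi_j^\top$.

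For part 2, put $G_j(z)=f(\pi_j^\top z)-f(0)$, and let $z_j$ maximize $|G_j|$ on $\{|z|\le r\}$. The signs defining each $f_Y$ sum to zero, so $\sup_{|z|\le r}|F_j|\le3^m|G_j(z_j)|$.

Join $j$ and $j'$ if some field meets both $S_j$ and $S_{j'}$. This graph has degree at most $(m\Delta)^2$. We can therefore partition $[J]$ into at most $C(1+Jr^2)$ independent sets, each of size at most $r^{-2}$, on each of which $G_j(z_j)$ has one sign.

For one such set, let $x=\sum_j\pi_j^\top z_j$. The summands have disjoint supports, so $|x|\le1$. Each field sees at most one summand, so $f(x)-f(0)=\sum_jG_j(z_j)$. Hence $\sum_j|G_j(z_j)|\le2M$ over this set, and summing over the sets proves the bound.

Finally, $Jt_L^2\le4JL/d\le CL$ by Lemma A.2. ∎

### C.3 The empirical process on one shell

Let $\epsilon_i$ be independent uniform signs. For a fixed nonempty $\mathcal J\subset[J]$, put $N'=n|\mathcal J|$ and

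$$
\xi(\psi)=\frac1{N'}\sum_{i\in[n],\,j\in\mathcal J}\epsilon_i\big(\psi(z_{ij})-P\psi\big).
$$

**Lemma C.3.** *Typically, for all $s<L$ and all patch networks $H$,*

$$
|\xi(H\mathbf 1_{A_s})|\lesssim(p_s^\alpha+1/n)\,\|H\|_*, \tag{8}
$$

*and, for every integer $R\ge1$ with $R^m\le N'p_s$,*

$$
|\xi(H\mathbf 1_{A_s})|\lesssim\frac{p_s^\alpha}{\sqrt{N'p_s}}\Big(R^{m/2}\|H\|_*+R^{-3/2}\|H\|_{(s)}\Big). \tag{9}
$$

*Proof.* Bound (8) follows from Lemma A.1 applied to $A_s$. For (9), it suffices to fix $s$ and $R$, since there are $e^{O(\Lambda)}$ choices. Write $p=p_s$ and $\varepsilon=\varepsilon_s$.

*Sectors.* Take a maximal $\sqrt\varepsilon$-separated set of directions $\omega$. Partition $A_s$, up to a null set, into sectors $Q_\omega$ according to the direction nearest to $z/|z|$. There are at most $Cp^{\alpha-1}$ sectors. Define

$$
T_\omega z=\sqrt d\,\big(\varepsilon^{-1}\omega^\top z,\ \varepsilon^{-1/2}z_\perp\big).
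$$

On $Q_\omega$ we have $t_s-t_{s+1}\varepsilon\le\omega^\top z\le t_{s+1}$ and $|z_\perp|\le t_{s+1}\sqrt\varepsilon$. By Lemma A.2, $T_\omega Q_\omega$ has diameter $\lesssim1$, and the image of $P$ has density at most $Cp$ there.

*Interpolation.* Cut each $T_\omega Q_\omega$ by a grid of side $1/R$, and discard cells of zero volume. In the closure of each remaining cell, choose $m+1$ points spanning a simplex of maximal volume. By Cramer's rule, the associated barycentric coordinates have absolute value at most one on the cell. Let $\Pi$ denote affine interpolation at these points, cell by cell. It is linear, reproduces affine functions, and increases the supremum on a cell by a factor at most $m+1$.

There are $\lesssim p^{\alpha-1}R^m$ cells, each of mass at most $CpR^{-m}$. Since $R^m\le N'p$, Lemma A.1 typically bounds $|\xi|$ by $\lesssim\sqrt{pR^{-m}/N'}$ on every barycentric coordinate restricted to its cell. The coefficients of $\Pi H$ in these coordinates are values of $H$. Therefore

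$$
|\xi(\Pi H)|\lesssim\frac{p^\alpha R^{m/2}}{\sqrt{N'p}}\,\|H\|_*. \tag{10}
$$

*The error for one neuron.* Consider $\psi(z)=\phi(e^\top T_\omega z-\tau)$ with $|e|=1$. Its error $(\psi-\Pi\psi)\mathbf 1_{Q_\omega}$ vanishes on grid cubes that miss the activation hyperplane. On the other cubes it is at most $C/R$. Those cubes lie in a slab of width $C/R$, whose intersection with the sector has mass $\lesssim p/R$. Since $R\le N'p$, Lemma A.1 typically gives

$$
\big|\xi\big((\psi-\Pi\psi)\mathbf 1_{Q_\omega}\big)\big|\lesssim\sqrt{\frac p{R^3N'}}+\frac1{RN'}\le2\sqrt{\frac p{R^3N'}}. \tag{11}
$$

This holds simultaneously for all $\omega,e,\tau$. Indeed, after centering the sector, the parameters with nonzero error lie in a set of diameter $\lesssim1$. The error is Lipschitz in these parameters, in supremum norm, with constant $\lesssim1$. An $(N')^{-2}$-net has $e^{O(\Lambda)}$ points, and $(N')^{-2}\le1/(RN')$.

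*Summing the errors.* Neurons of level greater than $s$ vanish on $\overline{A_s}$. Suppose a neuron $\phi(u^\top z-\tau)$ of level $r\le s$ is nonzero somewhere on $Q_\omega$. Then $|u-\omega|\le3\sqrt{\varepsilon_r}$, by Lemma A.2(4) if $r\ge1$ and trivially if $r=0$. This can happen for at most $C(\varepsilon_r/\varepsilon)^{(m-1)/2}$ sectors. In each of them, the neuron's slope in the rescaled coordinates is

$$
|T_\omega^{-\top}u|\le\frac{\varepsilon+3\sqrt{\varepsilon\varepsilon_r}}{\sqrt d}\le\frac{4\varepsilon_r}{\sqrt d}.
$$

Summing (11) with these multiplicities and slopes gives

$$
|\xi(H\mathbf 1_{A_s}-\Pi H)|\lesssim p^{\alpha-1}\|H\|_{(s)}\sqrt{\frac p{R^3N'}}.
$$

Together with (10), this proves (9). ∎

### C.4 Completing the proof

Let $\mathcal F$ be the deterministic class of networks (2) that are bounded by $M$ on the unit ball and satisfy (7). By Lemma C.1, with probability at least $1-\delta/2$ it contains $f_\theta$ for every $\theta\in\Theta$. Symmetrization, contraction and bounded differences (Wainwright, 2019, Chapters 4–5) give, with probability at least $1-\delta/2$,

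$$
\sup_{f\in\mathcal F}|\mathcal R(f)-\widehat{\mathcal R}(f)|\le CM\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|+CM^2\sqrt{\frac\Lambda n}. \tag{12}
$$

Apply Lemma C.2 with $h_j=h/J$. Group the locations by their lists of signs and matrices. There are at most $C$ groups, they do not depend on $f$, and $F_j$ is the same function throughout a group. For a group $\mathcal J$, put $\lambda=|\mathcal J|/J$ and $H=|\mathcal J|F_j$, $j\in\mathcal J$. Then

$$
\|H\|_*\lesssim M,\qquad \|H\|_{(s)}\lesssim M\lambda V(p_s)\quad\text{if }Np_s\ge\Lambda^{C_1}.
$$

Write $\bar\epsilon=n^{-1}\sum_i\epsilon_i$. When all patches have norm below $t_L$, the group contributes

$$
\sum_{s<L}\xi(H\mathbf 1_{A_s})+\bar\epsilon\,P[H\mathbf 1_{|z|<t_L}]
$$

to $n^{-1}\sum_i\epsilon_if(x_i)$. The last term, like the contribution of $f(0)$, is $\lesssim M|\bar\epsilon|$, and $\mathbb E|\bar\epsilon|\le n^{-1/2}$.

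Fix $s<L$ and write $p=p_s$. If $Np<\Lambda^{C_1}$, then $p\lesssim p_\star$, so (8) is $\lesssim M\rho$. Otherwise, set $R=\lfloor(1+\lambda V(p))^{2/(m+3)}\rfloor$. Use (9) if $(1+\lambda V(p))^{2\gamma}\le\lambda Np$, and (8) if not. Since $N'=\lambda N\ge n$, we obtain

$$
|\xi(H\mathbf 1_{A_s})|\lesssim M\Big(\frac1n+\Psi_1+\Psi_2\Big),
$$

where

$$
\Psi_1=p^\alpha\min\Big\{1,\frac1{\sqrt{np}}\Big\},\qquad \Psi_2=p^\alpha\min\Big\{1,\lambda^{\gamma-1/2}\frac{V(p)^\gamma}{\sqrt{Np}}\Big\}.
$$

We have $\Psi_1\le n^{-1/2}+n^{-\alpha}$. If $\alpha<1/2$, then $d<2m$, so $J\le2\Delta$ and $1/n\le Cp_\star$. Thus $\Psi_1\le C\rho$ in all cases. For $\Psi_2$, there are two cases.

- **$\alpha\le\gamma+1/2$.** Either $m\ge3$, or $m=2$ and $d\le11$. In both situations $\lambda^{\gamma-1/2}\le C$. If $p\le p_\star$, then $\Psi_2\le p_\star^\alpha$. If $p>p_\star$, note that $p^{\alpha-1/2}V(p)^\gamma$ is nonincreasing, because $pV(p)$ is. Evaluating at $p_\star$, where $V(p_\star)^{2\gamma}=Np_\star$, gives $\Psi_2\le Cp_\star^\alpha$.
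- **$\alpha>\gamma+1/2$.** Then $m\le2$. Using $V(p)\le\Gamma J/p$,
$$
\Psi_2\le\Gamma^\gamma|\mathcal J|^{\gamma-1/2}p^{\alpha-\gamma-1/2}n^{-1/2}\le\sqrt{\Gamma/n}.
$$

Sum over the $L$ shells and the groups. We may take the exceptional probability to be at most $1/n$, and the supremum inside the expectation in (12) is always at most $M$. Substitution in (12) proves the theorem. ∎

## D Proof of Theorem 4.3

It suffices to treat $M=1$. Put $N=nJ$, $p_\star=p_\star(N)$ and $\rho=\rho(N)$. The labels are independent signs, so

$$
(\mathcal R-\widehat{\mathcal R})(f)-(\mathcal R-\widehat{\mathcal R})(-f)=\frac4n\sum_iy_if(x_i).
$$

Whenever both $f$ and $-f$ are realized in $\Theta$, it follows that

$$
\mathrm{Gap}^\star\ge\frac2n\Big|\sum_iy_if(x_i)\Big|. \tag{13}
$$

The constant networks $\pm1$ have sharpness one, so $\mathbb E\,\mathrm{Gap}^\star\ge cn^{-1/2}$.

Let $C_2$ be a large constant, to be chosen last. The bound just proved is sufficient if $n<\Lambda^{C_2}$. It is also sufficient if $d\ge2m+2$ and $p_\star<1/n$, since then $\alpha\ge1/2$. We exclude these cases.

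Let $s$ be the least integer for which $p:=p_s\le\min\{p_\star,\Lambda^{-C_2}\}$. Then $Np\ge1/e$, and $np\ge1/e$ if $d\ge2m+2$. It remains to prove $\mathbb E\,\mathrm{Gap}^\star\gtrsim p^\alpha$. Set $R=C_3(Np)^{1/m}$ for a large constant $C_3$. Because $p\le p_\star$,

$$
R^{(m+3)/2}\le CV(p). \tag{14}
$$

### D.1 Bumps built from a narrow range of directions

Call $q:\mathbb R\to\mathbb R$ *admissible* if it is the $(m+1)$-st derivative of a smooth compactly supported function. Fix a smooth probability density $\nu$ supported in the unit ball of $\mathbb R^{m-1}$. For $\zeta=(\zeta_1,\zeta')\in\mathbb R^m$, define

$$
\chi_q(\zeta)=\int q(\zeta_1+\vartheta^\top\zeta')\,\nu(\vartheta)\,d\vartheta.
$$

When $m=1$, this means $\chi_q=q$. For admissible $q$,

$$
|\chi_q(\zeta)|\le C_q(1+|\zeta|)^{-m-1}. \tag{15}
$$

Indeed, $\chi_q$ is bounded and vanishes unless $|\zeta_1|\le C_q+|\zeta'|$. Integrating by parts $m+1$ times in $\vartheta$, along $\zeta'/|\zeta'|$, bounds it by $C_q|\zeta'|^{-m-1}$.

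Fix an admissible $q$ supported in $[-1,1]$ with $q(0)=1$, and put $\chi=\chi_q$. Then $\chi(0)=1$.

Write $\varepsilon=\varepsilon_s$, $\sigma=\sigma_s$, $\ell=\ell_{s+1}$ and $\kappa=\ell/(4\sigma)$. Since $\ell\le\sigma^2/t_{s+1}$,

$$
\kappa^2\le\frac{\sigma^2}{t_{s+1}^2}=\frac{\varepsilon_s-\varepsilon_{s+1}}{1-\varepsilon_{s+1}}\le\varepsilon. \tag{16}
$$

Let $\Omega$ be a maximal $7\sqrt\varepsilon$-separated subset of $\{\omega\in\mathbb S^{m-1}:\min_a|\omega_a|\ge1/(2\sqrt m)\}$. Then $|\Omega|\asymp p^{\alpha-1}$. For $\omega\in\Omega$, define

$$
B_\omega=B_{s+2}(\omega),\qquad U_\omega=\big\{t_s<|z|\le1:\ \big|z/|z|-\omega\big|\le3\sqrt\varepsilon\big\},
$$

$$
T_\omega z=\Big(\frac{4R}\ell\,\omega^\top z,\ \frac R\sigma\,z_\perp\Big).
$$

Lemma A.2, rotational invariance and (16) give the following facts.

- The sets $U_\omega$ are disjoint, $B_\omega\subset U_\omega$, $P(B_\omega)\gtrsim p$, and $P(U_\omega)\lesssim p$.
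- Every singular value of $T_\omega$ is at least $R/\sigma$.
- The set $T_\omega B_\omega$ has diameter at most $CR$. The image of $P$ has density at most $CpR^{-m}\le C/N$ there.

### D.2 Selecting the centers

Call $(i,j)$ a *center for $\omega$* if $z_{ij}\in B_\omega$ and

$$
\sum_{j'\ne j}\big|\chi(T_\omega(z_{ij'}-z_{ij}))\big|\le\tfrac12. \tag{17}
$$

**Lemma D.1.** *For $C_2,C_3$ large enough, each $(i,j)$ is a center for $\omega$ with probability at least $P(B_\omega)/2$.*

*Proof.* Condition on $z_{ij}=z\in B_\omega$. The coordinates outside $S_j$ are uniform on a sphere in $\mathbb R^{d-m}$ of radius $\sqrt{1-|z|^2}\asymp\sqrt\varepsilon\asymp\sigma\sqrt d$.

Fix $j'\ne j$. Some entry of $z_{ij'}$ is a coordinate outside $S_j$. If $|T_\omega(z_{ij'}-z)|\le\sqrt R$, this entry is within $\sigma/\sqrt R$ of the corresponding entry of $z$. That event has probability at most $CR^{-1/4}$:

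- If $d-m\ge3$, the entry has density at most $C/\sigma$.
- If $d-m=2$, it has a rescaled arcsine law, which gives an interval of length $r\sigma$ mass at most $C\sqrt r$.
- If $d-m=1$, its absolute value is at most $\sqrt\varepsilon$. Every entry of $z$ has absolute value at least $1/(2\sqrt m)-\sqrt{2\varepsilon}$. Since $\varepsilon=p^{2/m}$, the event is impossible for large $C_2$.

By (15), each term in (17) therefore has conditional mean at most $CR^{-1/4}$. If $d<2m+2$, there are at most $C$ terms.

If $d\ge2m+2$, use this estimate only for the at most $m\Delta$ fields meeting $S_j$. Every other patch has conditional density at most $C\sigma^{-m}$. Its term has mean at most $C\sigma^{-m}\|\chi\|_1/|\det T_\omega|\le CR^{-m}$. These terms contribute at most $CJR^{-m}=C/(C_3^mnp)$ in total.

Since $R\ge C_3/e$, and $np\ge1/e$ in the second case, the sum in (17) has conditional mean at most $1/4$ for large $C_3$. Markov's inequality finishes the proof. ∎

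By Lemma A.1, the following event $\mathcal E$, which depends only on the inputs, holds typically.

- **(E1)** All patches have norm below $t_L$.
- **(E2)** $\widehat P(U_\omega)\lesssim p$ for every $\omega$.
- **(E3)** $J^{-1}\#\{j:|z_{ij}|>t_s\}\lesssim p^\alpha+1/J$ for every $i$.
- **(E4)** For every $\omega$, each unit lattice cube contains $\lesssim1$ of the points $T_\omega z_{ij}$ with $z_{ij}\in B_\omega$.

These constants do not depend on $C_2$. Let $X\le N$ be the total number of centers. We have $\sum_\omega P(B_\omega)\gtrsim p^\alpha\ge1/(eN)$. Choosing the failure probability small enough, Lemma D.1 gives

$$
\mathbb E[X\mathbf 1_{\mathcal E}]/N\gtrsim p^\alpha. \tag{18}
$$

### D.3 The network and its path norm

Fix inputs in $\mathcal E$. Define

$$
h_\omega(z)=\sum_{(i,j)\text{ center for }\omega}y_i\,\chi(T_\omega(z-z_{ij})).
$$

By (15) and (E4), $\sup|h_\omega|\lesssim1$, and the sum has $\lesssim R^m$ terms. Identify $\mathbb R^{m-1}$ with $\omega^\perp$ and put $e_\vartheta=\frac{4R}\ell(\omega+\kappa\vartheta)$. Then

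$$
h_\omega(z)=\iint\psi_\vartheta''(r)\,\phi(e_\vartheta^\top z-r)\,dr\,\nu(\vartheta)\,d\vartheta,\qquad \psi_\vartheta(r)=\sum_{\text{centers}}y_i\,q(r-e_\vartheta^\top z_{ij}). \tag{19}
$$

*Location of the neurons.* At a center, $|\kappa\vartheta^\top z_{ij}|\le\ell/4$. Hence $\psi_\vartheta$ is supported in $\frac{4R}\ell[t_{s+1},t_{s+1}+3\ell]$, an interval of length $12R$. After normalization, every neuron in (19) therefore satisfies, by (16),

$$
|u-\omega|\le\kappa\le\sqrt\varepsilon,\qquad \tau\ge\frac{t_{s+1}}{\sqrt{1+\kappa^2}}\ge t_s.
$$

By Lemma A.2(4), within the unit ball it is active only in $U_\omega$.

*Total weight.* The function $\tilde q(r)=\int q''(r')q''(r'+r)\,dr'$ is admissible. Expanding the square and applying (15) and (E4),

$$
\int\|\psi_\vartheta''\|_2^2\,\nu(\vartheta)\,d\vartheta\le\sum_{\text{centers }(i,j),(i',j')}\big|\chi_{\tilde q}(T_\omega(z_{ij}-z_{i'j'}))\big|\lesssim R^m.
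$$

By Cauchy–Schwarz and (14), the total absolute weight of the normalized neurons in (19) is

$$
\lesssim\frac R\ell\cdot R^{1/2}\cdot R^{m/2}\lesssim\frac{V(p)}\ell. \tag{20}
$$

*Finite width.* The parameters in (19) range over a compact set. Partition it finely and move the signed mass of each piece to one of its points. This approximates $h_\omega$ uniformly on the unit ball by a finite network $\tilde h_\omega$, without increasing (20). Raise the thresholds slightly, if necessary, so that no training patch lies on an activation boundary. The neurons remain active only in $U_\omega$. Make the total approximation error over all $\omega$ at most $1/(4N)$, and take $\tilde h_\omega=0$ if $\omega$ has no centers.

Finally, set

$$
f(x)=\frac\mu J\sum_j\sum_{\omega\in\Omega}\tilde h_\omega(\pi_jx),\qquad \mu=\Lambda^{-C_4}.
$$

The sets $U_\omega$ are disjoint, so $|f|\le1$ on the unit ball for large $C_4$.

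### D.4 Sharpness

Realize each normalized neuron $a\phi(u^\top z-\tau)$ of $\mu\tilde h_\omega$ with

$$
v=\operatorname{sign}(a)\sqrt{|a|\ell},\qquad (w,b)=\sqrt{|a|/\ell}\,(u,\tau).
$$

Let $r_\omega(i)=J^{-1}\#\{j:z_{ij}\in U_\omega\}$. By (E1), $\phi(u^\top z_{ij}-\tau)\le t_L-t_s\le L\ell_s\lesssim\ell$. The gradient of $f(x_i)$ in this neuron's parameters therefore has norm $\lesssim\sqrt{|a|\ell}\;r_\omega(i)$. By (20), the Gram matrix $\mathbf K$ of the gradients in all parameters except $\beta$ satisfies

$$
|\mathbf K_{ii'}|\lesssim\mu V(p)\sum_\omega r_\omega(i)\,r_\omega(i').
$$

Bound its norm by its largest absolute row sum. Using (E2) and (E3),

$$
\frac{\|\mathbf K\|}n\lesssim\mu V(p)\,p\Big(p^\alpha+\frac1J\Big)\le C\mu\Gamma. \tag{21}
$$

For the last inequality, $V(p)p/J\le\Gamma$, and bounding a minimum by a weighted geometric mean gives

$$
V(p)p^{1+\alpha}=\Gamma\min\{p^{\alpha-1},Jp^\alpha\}\le\Gamma J^{1-\alpha}\le\Gamma(\Delta d)^{\frac{m-1}{d-1}}\le C\Gamma.
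$$

The bias $\beta$ adds at most one to $\lambda_{\max}(\mathbf G)$. By (6) and (E2), $\|\mathbf B\|\lesssim p\le\Lambda^{-C_2}$. Since $\Gamma\ge2/\eta_0>1$, we can choose $C_4$ and then $C_2$ so that

$$
\lambda_{\max}(\nabla^2\mathcal L)\le1+\|\mathbf K\|/n+\|\mathbf B\|\le\Gamma.
$$

The same estimates apply to $-f$. Both networks are thus realized in $\Theta$, for every choice of labels.

### D.5 Correlation with the labels

The centers do not depend on the labels. Averaging over the labels therefore removes all terms involving two different samples. By (17) and $\chi(0)=1$,

$$
\mathbb E_y\,\frac1N\sum_{i,j',\omega}y_ih_\omega(z_{ij'})=\frac1N\sum_\omega\ \sum_{(i,j)\text{ center for }\omega}\ \sum_{j'}\chi(T_\omega(z_{ij'}-z_{ij}))\ge\frac X{2N}.
$$

Allowing for the approximation error, $\mathbb E_y\,n^{-1}\sum_iy_if(x_i)\ge\mu X/(4N)$. Now (13) and (18) give

$$
\mathbb E\,\mathrm{Gap}^\star\gtrsim p^\alpha\gtrsim p_\star^\alpha,
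$$

which completes the proof. ∎

## E Proof of Theorem 4.4

In this appendix, $N=n$. Let $\widehat P_j$ be the empirical law of the patches at location $j$.

**Upper bound.** The computation in Appendix B applies to model (4), with the weight of a filter at location $j$ computed from $\widehat P_j$. In the proof of Lemma C.1, apply Lemma A.1 separately at each location. Take $\mathcal K$ to contain the filters of level $r$ at all locations. The bound on $|I|/n$ is unchanged, so typically

$$
\sum_j\|h_j\|_{(s)}\lesssim MV(p_s)\qquad\text{whenever }np_s\ge\Lambda^{C_1}.
$$

Use this condition in place of (7) to define $\mathcal F$. Each $h_{j'}$ occurs in at most $C$ terms of Lemma C.2, so for these $s$,

$$
\sum_j\|F_j\|_{(s)}\lesssim MV(p_s),\qquad \sum_j\|F_j\|_*\lesssim M.
$$

Apply Lemma C.3 to each $F_j$, with $\mathcal J=\{j\}$ and the common resolution $R=\lfloor V(p_s)^{2/(m+3)}\rfloor$. Use (9) if $V(p_s)^{2\gamma}\le np_s$, and (8) otherwise. Both bounds are linear in the two norms. Summing over $j$, shell $s$ contributes

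$$
\lesssim M\Big(\frac1n+p_s^\alpha\min\Big\{1,\frac{V(p_s)^\gamma}{\sqrt{np_s}}\Big\}\Big).
$$

Since $m\ge3$, the first case in Appendix C.4 bounds this by $CM\rho(n)$. Shells with $np_s<\Lambda^{C_1}$ are covered by (8). The centering terms total $\lesssim M|\bar\epsilon|$. Inequality (12) now gives the upper bound.

**Lower bound.** Choose $p,R,\Omega$ as in Appendix D, with $N=n$. Declare every $(i,j)$ with $z_{ij}\in B_\omega$ a center. Require (E2) and (E4) separately at each location, and keep (E1) and (E3). This event is typical, and (18) becomes $\mathbb E[X\mathbf 1_{\mathcal E}]/(nJ)\gtrsim p^\alpha$.

Build $\tilde h_{j,\omega}$ as in Appendix D.3, using only the centers at location $j$ and total approximation error at most $1/(4nJ)$. Set

$$
f=\frac\mu J\sum_{j,\omega}\tilde h_{j,\omega}\circ\pi_j.
$$

Again $|f|\le1$ on the unit ball. Each pair $(j,\omega)$ carries total weight $\lesssim\mu V(p)/(J\ell)$. With the parametrization of Appendix D.4,

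$$
|\mathbf K_{ii'}|\lesssim\frac{\mu V(p)}J\sum_{j,\omega}\mathbf 1\{z_{ij}\in U_\omega\}\,\mathbf 1\{z_{i'j}\in U_\omega\}.
$$

Its row sums give (21) again, and $\|\mathbf B\|\le C\max_{j,\omega}\widehat P_j(U_\omega)\lesssim p$. Hence both $f$ and $-f$ are realized in $\Theta$.

A bump is now evaluated only at its own location, so no other patch of the same sample interferes with it. Averaging over the labels gives $\mathbb E_y\,n^{-1}\sum_iy_if(x_i)\ge\mu X/(2nJ)$. By (13), together with the bound from constant networks, $\mathbb E\,\mathrm{Gap}^\star\gtrsim\rho(n)$. ∎
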